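# Feature ranking when the dependence is arbitrary and unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many features have weak effects they are usually ranked one at a time, because their dependence is thought to be too hard to estimate from a small sample. We determine what can be gained by using it. The noise may have any distribution with finite variances, subject only to a bound, for each $k$, on the variance left unexplained by its first $k$ principal components. We find the exact asymptotic minimax proportion of misranked pairs of features, over all ranking procedures. It is attained by a method that does not know the bound and needs $O(n^2p)$ operations for $n$ observations on $p$ features. Gaussian noise is not least favourable: $\gamma n$ strong latent factors multiply the effective sample size by $1-\gamma$ if the noise is Gaussian, but by $(1-\gamma)^2$ in general. The proof rests on a sharp, distribution-free inequality for random Gram matrices.

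**Keywords:** area under the curve; latent factors; minimax risk; misranking; random matrix; unknown covariance.

## 1. Introduction

### 1.1. Motivation and summary

Suppose that two populations differ in many of $p$ components, that each difference is comparable to its standard error, and that the sample size $n$ is much less than $p$. The influential features cannot then be listed without error. Hall, Jin and Miller [11] proposed judging a method by its *misrankings*, the pairs in which a redundant feature is placed above an influential one. They calculated the expected number of these for a marginal method, which scores each feature separately, and they allowed very general dependence among features.

That leaves open how well *any* method can do. In their Section 2.5, Hall, Jin and Miller raise the problem of using the dependence, and caution that without narrow assumptions it may be better ignored. We solve this problem, in the minimax sense, when nothing is prescribed about the noise except a bound on the tail sums of its covariance eigenvalues. We assume no factor model, eigenvalue gap, sparsity of the covariance, or moment beyond the second. There are four main conclusions.

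1. The minimax proportion of misrankings has an explicit limit. The eigenvalues enter through a single number $e_*$, which multiplies the sample size (Theorem 1).
2. One ranking attains this limit for every eigenvalue profile. It also attains the limit, generally smaller, that applies to Gaussian noise.
3. The performance of that ranking is controlled, for every realisation of the noise, by a statistic that can be computed from the data (Theorem 2).
4. If the leading $O(n)$ principal components are required to explain a positive fraction of the variance, then every marginal ranking is strictly suboptimal (Theorem 4).

The constant $e_*$ is not the one predicted by the Marchenko–Pastur law. It comes from an extremal problem over all distributions with a given covariance, which we solve in Theorem 3. The worst noise is a finite mixture of centred normal laws, in which different subpopulations carry different factors.

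### 1.2. Example

Suppose we know only that the average noise variance is at most 1, and that the first $n/5$ principal components leave at most $1/4$ per feature unexplained. Let the populations be equally likely, and let each nonzero effect equal $2n^{-1/2}$. Our results give the following limiting worst-case values.

| | Sample size multiplier | Pairs misranked |
|---|---|---|
| Any marginal ranking, even for Gaussian noise | at most 1 | at least 24.0% |
| Best ranking, arbitrary noise | 2.99 | 11.1% |
| Best ranking, Gaussian noise | 3.26 | 10.1% |

Thus two numbers from the population scree plot are enough to guarantee the equivalent of tripling the sample.

### 1.3. Comments on the literature

The case for ignoring correlations is made in [4, 5]. Hall and Jin [10] showed that structured correlation can help in signal detection, and Zuber and Strimmer [19] proposed correlation-adjusted scores for ranking. Much work adjusts large-scale tests for latent factors [6, 7, 14]. The closest optimality results known to us show that, with a fixed number of estimable factors, one can match an oracle who observes them; see Wang *et al.* [18], McKennan and Nicolae [15] and, for one factor, Ghosh and Chakrabarti [9]. In our setting the number of factors may be comparable to $n$ or larger. The oracle then cannot be matched, and the problem is to find the exact loss.

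The linear part of our score is not new. Generalised least squares with an estimated between-sample covariance underlies the methods of Kang, Ye and Eskin [13] and the ridged inverse method of Gagnon-Bartsch, Jacob and Speed [8]. Without a ridge it is essentially the maximal data piling direction [1]. Huber-type robustification was combined with factor adjustment in [7]. Our contribution is the minimax theory, together with the modifications needed to attain it.

The equation defining our Gaussian constant is familiar from ridgeless regression [12]. Distribution-free bounds for traces of inverse sample covariances were given by Mourtada [16] for $n\ge p$, and related bounds under moment conditions by Ayme and Loureiro [2]. Like theirs, our argument starts from leave-one-out identities. We have not found Theorem 3, or its extremal distributions, in earlier work.

## 2. Methodology

### 2.1. Data and performance measure

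We observe labels $I_i$ and $p$-vectors

$$X_i=\alpha+I_i\,\mu+Z_i,\qquad 1\le i\le n. \tag{2.1}$$

The labels are independent Bernoulli variables with mean $\pi\in(0,1)$, and $\alpha$ is an unknown baseline. The $Z_i$ are independent, with an unknown common law $P$ having zero mean and finite variances. We take $\mu_j=cn^{-1/2}$ for $j\in S$ and $\mu_j=0$ otherwise, where $c>0$ and $S$ is a uniformly random set of $p_1$ indices. The labels, the noise and $S$ are independent. This is the signal of Theorem 3 in [11], with the random placement of Section 3.3 there.

Throughout, $c$ and $\pi$ are fixed, $\omega=\pi(1-\pi)$, and

$$n\to\infty,\qquad p/n\to\infty,\qquad 1\le p_1<p.$$

A ranking $R$ assigns data-dependent, possibly randomised, scores $R_1,\dots,R_p$. Its proportion of misrankings is

$$\nu(R)=\frac1{p_1(p-p_1)}\sum_{j\in S}\sum_{k\notin S}1(R_j\le R_k).$$

In the absence of ties this is one minus the area under the ROC curve (AUC).

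### 2.2. Method for ranking components

Put $\delta=n^{-1/4}$ and $M=n^{1/3}$. Define $\psi(u)=\max\{-M,\min(u,M)\}$ and $\chi(u)=u-\psi(u)$, applied to vectors componentwise. A scalar added to a matrix stands for that multiple of the identity, $\mathrm{Id}$. The algorithm has four stages.

(1) *Centring.* Let $\mathbf X$ be the $n\times p$ data matrix, centred so that all its rows and columns sum to zero. With $\hat\pi=n^{-1}\sum_iI_i$, put $a=(I_i-\hat\pi)_{i\le n}$ and $\hat\omega=\hat\pi(1-\hat\pi)$.

(2) *Reweighting the observations.* Compute

$$A=(p^{-1}\mathbf X\mathbf X^T+\delta)^{-1},\qquad W=A\mathbf X,\qquad \hat e=n^{-1}\operatorname{tr}A .$$

(3) *Estimating effects and variances.* Writing $W_j$ for the $j$th column of $W$, put

$$T_j=n^{1/2}\left\{\frac{a^TW_j}{a^TAa}-\frac{a^T\chi(W_j)}{n\hat\omega\hat e}\right\},\qquad \hat y_j=\frac{\|\psi(W_j)\|^2}{n\hat\omega\hat e^2}+\frac1n .$$

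The first term in $T_j$ is a generalised least squares estimate. The second removes the contribution of outliers.

(4) *Ranking.* With $\kappa=c(\frac12-p_1/p)$, use the scores

$$R^*_j=(T_j-\kappa)/\hat y_j. \tag{2.2}$$

If all labels are equal, the scores are arbitrary. Stages (1)–(4) take $O(n^2p)$ time, and no $p\times p$ matrix is formed.

### 2.3. Discussion

Only the scalar $\kappa$ depends on unknown quantities. We shall see that for weak signals one can dispense with it and rank by $T_j$. When a positive fraction of features is influential, $\kappa$ can be estimated. Let $\varphi(s;c,\varepsilon)$ be the characteristic function of the law with masses $\varepsilon$ at $c(1-\varepsilon)$ and $1-\varepsilon$ at $-c\varepsilon$. Choose $\hat c>0$ and $\hat\varepsilon\in(0,1)$ to minimise, to within $1/n$,

$$\int\Big|\frac1p\sum_j\big\{\exp(\mathrm isT_j)-\varphi(s;\hat c,\hat\varepsilon)\exp(-s^2\hat y_j/2)\big\}\Big|^2\exp(-s^2)\,ds, \tag{2.3}$$

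and put $\hat\kappa=\hat c(\frac12-\hat\varepsilon)$.

Our results are asymptotic, and $\delta$ and $M$ were chosen for convenience in the proofs. Random placement of the signals matters, since it prevents $\mu$ from lining up with a strong factor. Further knowledge, for example that the covariance is banded, could permit better performance than is possible from the eigenvalues alone.

## 3. Properties of feature ranking

### 3.1. Main result on ranking

A *profile* is a function

$$\rho(x)=\sigma^2+\int_x^\infty\ell(u)\,du,\qquad x\ge0,$$

where $0\le\sigma^2<\infty$ and $\ell:(0,\infty)\to[0,\infty]$ is nonincreasing. We assume that $\rho(1)>0$ and that $\rho(x)<\infty$ for some $x<1$. Let $\mathcal P_n(\rho)$ be the set of all zero-mean laws on $\mathbb R^p$ whose covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are finite and satisfy

$$\frac1p\sum_{j>k}\lambda_j\le\rho(k/n)\qquad\text{for all integers }k\ge0. \tag{3.1}$$

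Let $\mathcal G_n(\rho)$ consist of the Gaussian members of $\mathcal P_n(\rho)$. Put

$$h(u)=\frac{\sqrt{1+u}-1}{\sqrt{1+u}+1},\qquad g(u)=\frac u{1+u},\qquad h(\infty)=g(\infty)=1 .$$

Define

$$e_*=\sup_{t>0}\ t\Big[1-\int_0^\infty h\{t\ell(x)\}\,dx-\frac{t\sigma^2}4\Big], \tag{3.2}$$

and let $e_G$ be the unique root $t$ of

$$\int_0^\infty g\{t\ell(x)\}\,dx+t\sigma^2=1. \tag{3.3}$$

The assumptions on $\rho$ make both numbers positive and finite.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. For $k=1,2$, let $\tau_k$ solve $\tau\phi(\tau)=2k\,\Phi(-\tau)$, so that $\tau_1\approx1.19$ and $\tau_2\approx1.81$. Finally, put $\tau(e)=c(\omega e/2)^{1/2}$ and

$$\Psi(\tau)=\begin{cases}\Phi(-\tau),&\tau\le\tau_2,\\[2pt] (\tau_2/\tau)^4\,\Phi(-\tau_2),&\tau>\tau_2.\end{cases}$$

**Theorem 1.** *For every profile $\rho$,*

$$\inf_R\ \sup_{\alpha,\;P\in\mathcal P_n(\rho)}E\,\nu(R)\to\Psi\{\tau(e_*)\},\qquad \inf_R\ \sup_{\alpha,\;P\in\mathcal G_n(\rho)}E\,\nu(R)\to\Psi\{\tau(e_G)\}.$$

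*The infima are over all rankings, which may depend on $\rho$, $c$, $\pi$ and $p_1$. The ranking $R^*$ at (2.2) attains both limits.*

For independent normal noise with unit variances, ranking by differences of sample means gives the limit $\Phi\{-\tau(1)\}$. So, while the AUC is below about $0.965$, the optimal ranking behaves like that benchmark with $n$ replaced by $e_*n$ or $e_Gn$. For stronger signals the worst case concentrates the unexplained variance on a subset of the features, which produces the second branch of $\Psi$.

Two special cases are instructive. First, allow $\gamma n$ factors of arbitrary strength, where $\gamma<1$, and let the remaining variance per feature be at most $\sigma^2$. Then $\ell=\infty$ on $(0,\gamma)$ and $\ell=0$ elsewhere, and

$$e_G=\frac{1-\gamma}{\sigma^2},\qquad e_*=\frac{(1-\gamma)^2}{\sigma^2}.$$

An oracle who could subtract the factors would have the multiplier $1/\sigma^2$. For small $\gamma$, each unknown factor costs one observation under normality and about two in general.

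Secondly, suppose that $p^{-1}\sum_{j>k}\lambda_j\le1/k$ for all $k\ge1$, and that the nonzero effects equal $c/n$. After multiplying the data by $n^{1/2}$ we can apply Theorem 1 with $\rho(x)=1/x$, obtaining $e_*=1/3$ and $e_G\approx0.405$. Effects of size $n^{-1}$ can therefore be ranked. By Theorem 2 of [11], under the conditions given there, marginal logistic ranking is no better than guessing once the effects are $o(n^{-1/2})$.

### 3.2. Misrankings for a given realisation of the noise

The upper bound in Theorem 1 comes from a result in which only the labels and $S$ are random. Let $\mathbf Z$ be the noise matrix, centred in the same way as $\mathbf X$, and put

$$B=(p^{-1}\mathbf Z\mathbf Z^T+\delta)^{-1},\qquad b=n^{-1}\operatorname{tr}B.$$

**Theorem 2.** *For each $n$ let $Z_1,\dots,Z_n$ be arbitrary nonrandom vectors, and assume that $\liminf b\ge e>0$. Then $|\hat e-b|\le2/(n\delta)$, and the following hold.*

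*(a) $\limsup E\,\nu(R^*)\le\Psi\{\tau(e)\}$.*

*(b) If $\tau(e)\le\tau_1$, then (a) also holds for the ranking by $T_j$.*

*(c) If $\min(p_1,p-p_1)\to\infty$, then $\operatorname{var}\nu(R^*)\to0$.*

*(d) If $p_1/p\to\varepsilon\in(0,1)$, then (a) and (c) remain true with $\hat\kappa$ in place of $\kappa$.*

Thus the relevant noise level is $1/b$, the harmonic mean of the eigenvalues of the ridged Gram matrix, and it can be read from the data. Conditioning on the noise, as in Section 4.3, carries (b) and (d) over to Theorem 1. A fully data-driven ranking is therefore minimax if the optimal AUC is at most $0.88$, or if a positive fraction of the features is influential.

Part (c) addresses the concern, in Section 3.3 of [11], that strong dependence makes the number of misrankings highly variable. For $R^*$, given the noise, the realised proportion is close to its expectation whatever the dependence.

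### 3.3. Effects of dependence

To pass from Theorem 2 to Theorem 1 we need the smallest value of $E(b)$ compatible with a given covariance.

**Theorem 3.** *Let the rows of an $n\times p$ matrix $Z$ be independent copies of a random vector $z$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $E(zz^T)$, assumed finite. For all $n,p\ge1$ and $\delta,t>0$,*

$$n\,E\operatorname{tr}(ZZ^T+\delta)^{-1}\ \ge\ t\Big\{n-1-\sum_jh(t\lambda_j)\Big\}-\frac{\delta t^2}4. \tag{3.4}$$

*If $z$ is centred Gaussian, then $s=E\operatorname{tr}(ZZ^T+\delta)^{-1}+\delta^{-1}$ satisfies*

$$n\le\delta s+\sum_jg(s\lambda_j). \tag{3.5}$$

Inequality (3.4) is asymptotically sharp for small $\delta$, as the construction in Section 4.4 shows. There, each observation carries only factors of one strength. Observations that carry strong factors are then too few to reveal them, and the weak factors are concentrated in the observations that remain.

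Call a ranking *marginal* if the order of features $j$ and $k$ depends on the data only through the labels and the observations on those two features. Rankings by $t$ statistics, Wilcoxon statistics and the logistic likelihoods of [11] are marginal.

**Theorem 4.** *Suppose that $\rho(0)=1$. Every sequence of marginal rankings satisfies*

$$\liminf\ \sup_{\alpha,\;P\in\mathcal G_n(\rho)}E\,\nu(R)\ge\Psi\{\tau(1)\}.$$

*On the other hand, $e_*>1$ unless $\ell\equiv0$.*

Hence, whenever $\ell\not\equiv0$, the worst case for $R^*$ over all noise laws is strictly better than the worst case for any marginal method over Gaussian laws alone. The example in Section 1.2 has $\sigma^2=1/4$, with $\ell=15/4$ on $(0,1/5)$ and $\ell=0$ elsewhere.

## 4. Technical arguments

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the $n$-vector of ones. Put $\xi=(I_i-\pi)_{i\le n}$ and $\bar\xi=\hat\pi-\pi$.

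### 4.1. Proof of Theorem 3

Rotate coordinates so that $E(zz^T)=\operatorname{diag}(\lambda_j)$. Denote the rows by $z_1,\dots,z_n$, and put

$$Q_k=\delta\Big(\delta+\sum_{i\le k}z_iz_i^T\Big)^{-1},\qquad Q=Q_{n-1},\qquad z=z_n,\qquad D=\delta+z^TQz.$$

By the Schur complement formula, the last diagonal entry of $(ZZ^T+\delta)^{-1}$ is $1/D$. The left side of (3.4) is therefore $n^2m$, where $m=E(1/D)$.

The Sherman–Morrison formula gives $Q_nz=\delta Qz/D$. Since $\mathrm{Id}-Q_n=\delta^{-1}\sum_iQ_nz_iz_i^T$, exchangeability yields

$$\mathrm{Id}-EQ_n=n\,E(Qzz^T/D),\qquad \operatorname{tr}(\mathrm{Id}-EQ_n)=n(1-\delta m). \tag{4.1}$$

Let $u_j=1-E(Q_{jj})$. The matrix $Q-Q_n$ is nonnegative definite, with rank and norm at most 1. Hence

$$u_j\le1-E(Q_n)_{jj},\qquad \sum_ju_j\ge n-1-n\delta m. \tag{4.2}$$

For $\Gamma=\operatorname{diag}(\gamma_j)$ with $\gamma_j\ge0$, expand the inequality

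$$E\{(z/D-\Gamma z)^TQ\,(z/D-\Gamma z)\}\ge0 .$$

The first square contributes $E(D^{-1}-\delta D^{-2})\le m-\delta m^2$. By (4.1) and (4.2), the cross term is at most $-2n^{-1}\sum_j\gamma_ju_j$. As $z$ and $Q$ are independent, the second square contributes $\sum_j\gamma_j^2\lambda_j(1-u_j)$. Thus

$$m-\delta m^2\ge\sum_j\big\{(2n^{-1}\gamma_j+\gamma_j^2\lambda_j)\,u_j-\gamma_j^2\lambda_j\big\}.$$

Choose $n\gamma_j=t/(1+\sqrt{1+t\lambda_j})$. Then $n^2\gamma_j^2\lambda_j=t\,h(t\lambda_j)$, and the coefficient of every $u_j$ equals $t/n^2$. By (4.2),

$$n^2m\ge t\Big\{n-1-\sum_jh(t\lambda_j)\Big\}+\delta\{(nm)^2-t\,nm\}.$$

The last term is at least $-\delta t^2/4$, which proves (3.4).

In the Gaussian case the columns $w_j$ of the rotated matrix are independent, and $E(w_jw_j^T)=\lambda_j\mathrm{Id}$. Put $C=(ZZ^T+\delta)^{-1}$ and $C_j=(ZZ^T-w_jw_j^T+\delta)^{-1}$. Then

$$n-\delta\operatorname{tr}C=\sum_jw_j^TCw_j=\sum_jg(w_j^TC_jw_j).$$

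Now $E(w_j^TC_jw_j)=\lambda_jE\operatorname{tr}C_j\le\lambda_js$. Since $g$ is concave and increasing, (3.5) follows from Jensen's inequality. ∎

### 4.2. Proof of Theorem 2

We ignore the event that all labels are equal, whose probability tends to zero. Put $\theta_j=c\{1(j\in S)-p_1/p\}$ and $V=B\mathbf Z$. Then $\mathbf X=\mathbf Z+\Delta$, where $\Delta=n^{-1/2}a\theta^T$. From singular value decompositions and the centring,

$$\|V\|^2,\ \|W\|^2\le\frac p{4\delta},\qquad \|V\|_F^2\le npb,\qquad B\mathbf 1=\delta^{-1}\mathbf 1,\qquad \mathbf 1^TV=0. \tag{4.3}$$

The matrix $A-B$ has rank at most 2 and norm at most $1/\delta$, so $|\hat e-b|\le2/(n\delta)$.

Let $J$ be drawn uniformly from $S$, or uniformly from its complement. In either case $J$ is uniform on $\{1,\dots,p\}$ and independent of the labels.

**Step 1: separating signal from noise.** The vector $w=Aa/(a^TAa)$ minimises $\|\mathbf X^Tw\|^2+p\delta\|w\|^2$ subject to $a^Tw=1$. Write $w=a/\|a\|^2-v$ with $v\perp a$, and put $U=(\mathrm{Id}-aa^T/\|a\|^2)\mathbf Z$. Then $\mathbf X^Tv=U^Tv$, so $v$ solves a ridge regression of $\mathbf X^Ta/\|a\|^2$ on $U^T$. The unconstrained solution is orthogonal to $a$, because $a^TU=0$. Therefore

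$$\mathbf X^Tw=(\mathrm{Id}-H)\big(n^{-1/2}\theta+\mathbf Z^Ta/\|a\|^2\big),\qquad H=U^T(UU^T+p\delta)^{-1}U .$$

The matrix $H$ does not depend on $S$. Subtracting the same identity with $\theta$ replaced by 0, we obtain

$$n^{1/2}\frac{a^TW_j}{a^TAa}=\theta_j-(H\theta)_j+n^{1/2}\frac{a^TV_j}{a^TBa}. \tag{4.4}$$

Now $\|H\|\le1$, the rank of $H$ is at most $n$, and $\|E(\theta\theta^T)\|=c^2p_1(p-p_1)/\{p(p-1)\}$. Dividing the resulting bound on $E\|H\theta\|^2$ by $p_1$, or by $p-p_1$, gives

$$E(H\theta)_J^2\le c^2n/p\to0. \tag{4.5}$$

Also $a^TBa=\xi^TB\xi-n\bar\xi^2/\delta$. The form $\xi^TB\xi$ has mean $n\omega b$ and variance $O(\operatorname{tr}B^2)=O(nb/\delta)$. Hence

$$a^TBa=n\omega b\,\{1+o_p(1)\}. \tag{4.6}$$

**Step 2: the outlier correction.** The resolvent identity gives

$$W-V=A\Delta\,(\mathrm{Id}-p^{-1}\mathbf Z^TV)-p^{-1}W\Delta^TV .$$

By (4.3), $\|W-V\|_F\le\frac5{4\delta}\|\Delta\|_F$. Moreover $\|\Delta\|_F^2\le\frac14c^2\min(p_1,p-p_1)$. It follows that

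$$\|W_J-V_J\|=O_p(\delta^{-1}),\qquad \|V_J\|^2+\|W_J\|^2=O_p(nb). \tag{4.7}$$

The function $\chi$ is 1-Lipschitz and vanishes on $[-M,M]$. Only $O_p(nb/M^2)$ entries of $V_J$ or $W_J$ lie outside that interval. So, by the Cauchy–Schwarz inequality and since $M\delta\to\infty$,

$$|a^T\{\chi(W_J)-\chi(V_J)\}|=O_p\{(nb)^{1/2}/(M\delta)\}=o_p(n^{1/2}b).$$

Since $|\chi(u)|\le u^2/M$, we also have

$$|(a-\xi)^T\chi(V_J)|\le|\bar\xi|\,\|V_J\|^2/M=o_p(n^{1/2}b).$$

Furthermore $a^TV_J=\xi^TV_J$, and both $\xi^TV_J$ and $\xi^T\chi(V_J)$ are $O_p(n^{1/2}b)$. Combining these facts with (4.4)–(4.7) gives

$$T_J=\theta_J+N_J+o_p(1),\qquad \hat y_J=y_J+o_p(1), \tag{4.8}$$

where

$$N_j=\frac{\xi^T\psi(V_j)}{n^{1/2}\omega b},\qquad y_j=\operatorname{var}N_j=\frac{\|\psi(V_j)\|^2}{n\omega b^2}.$$

**Step 3: asymptotic independence.** By (4.3), $p^{-1}\sum_jy_j\le1/(\omega b)$. It suffices to argue along subsequences on which the empirical distribution of the $y_j$ converges to the law of a variable $Y\ge0$. By Fatou's lemma,

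$$EY\le1/(\omega e). \tag{4.9}$$

Put $r_i^2=p^{-1}\sum_jV_{ij}^2$. By (4.3), $r_i^2\le1/(4\delta)$ and $\sum_ir_i^2\le nb$. Using $uv-\psi(u)\psi(v)=\chi(u)v+\psi(u)\chi(v)$, we find that

$$\frac1{p^2}\sum_{j,k}|\psi(V_j)^T\psi(V_k)-V_j^TV_k|\le\frac2M\sum_ir_i^3\le\frac{nb}{M\delta^{1/2}}.$$

Also

$$\frac1{p^2}\sum_{j,k}(V_j^TV_k)^2\le\frac{\|V\|^2\|V\|_F^2}{p^2}\le\frac{nb}{4\delta}.$$

Together these bounds imply that $p^{-2}\sum_{j,k}|\operatorname{cov}(N_j,N_k)|\to0$.

Draw a fixed number of distinct indices $J_l$ at random, some from $S$ and the rest from its complement. They form a uniformly random tuple, independent of the labels. Given the tuple, $(N_{J_l})_l$ is a sum of $n$ independent centred vectors, each of size $O(Mn^{-1/2})=o(1)$. Its off-diagonal covariances tend to zero in probability. The Lindeberg theorem and (4.8) now show that

$$\text{the pairs }(T_{J_l}-\theta_{J_l},\ \hat y_{J_l})\text{ converge jointly in law to independent copies of }(Y^{1/2}N,\ Y), \tag{4.10}$$

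where $N$ is standard normal and independent of $Y$.

**Step 4: counting misrankings.** We have $\theta_j-\kappa=c/2$ on $S$ and $\theta_j-\kappa=-c/2$ off $S$. Thus $R^*_J$ converges in law, on the extended real line, to $(\pm c/2+Y^{1/2}N)/Y$. The limits for an influential and a redundant feature are almost surely unequal. With $Y'$ an independent copy of $Y$, (4.10) gives

$$E\,\nu(R^*)\to E\,\Phi\Big\{-\frac c2\Big(\frac1Y+\frac1{Y'}\Big)^{1/2}\Big\},\qquad E\,\nu(T)\to E\,\Phi\{-c\,(Y+Y')^{-1/2}\}, \tag{4.11}$$

where $\Phi(-\infty)=0$. If $\min(p_1,p-p_1)\to\infty$, two independently drawn pairs involve four distinct indices with probability tending to 1. Then (4.10) shows that $E\,\nu(R^*)^2$ converges to the square of the first limit, which proves (c).

For $k=1,2$ define

$$\Psi_k(\tau)=\sup_{0<q\le1}q^k\,\Phi(-q^{1/2}\tau). \tag{4.12}$$

The function $\tau\phi(\tau)/\Phi(-\tau)$ is increasing and exceeds $\tau^2$. So $\tau^{2k}\Phi(-\tau)$ increases up to $\tau_k$ and decreases afterwards, and $\tau_k^2<2k$. Consequently $\Psi_k(\tau)$ equals $\Phi(-\tau)$ for $\tau\le\tau_k$, and $(\tau_k/\tau)^{2k}\Phi(-\tau_k)$ otherwise. In particular $\Psi_2=\Psi$.

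The map $u\mapsto\Psi_k(u^{-1/(2k)})$ has derivative $(2k)^{-1}\tilde\tau^{2k+1}\phi(\tilde\tau)$, where $\tilde\tau=\min(u^{-1/(2k)},\tau_k)$. Since $\tau_k^2<2k+1$, this derivative is nonincreasing in $u$. The map is therefore concave and increasing on $[0,\infty)$.

Now $1/Y+1/Y'\ge2(YY')^{-1/2}$. By Jensen's inequality and (4.9), the first limit in (4.11) is at most

$$E\,\Psi_2\{c\,(4YY')^{-1/4}\}\le\Psi_2\{c\,(2EY)^{-1/2}\}\le\Psi\{\tau(e)\}.$$

In the same way the second limit is at most $\Psi_1\{\tau(e)\}$. This proves (a) and (b).

**Step 5: estimating $\kappa$.** Let $p_1/p\to\varepsilon\in(0,1)$, and put $L(s)=E\exp(-s^2Y/2)>0$. By (4.10) applied to two indices, for each $s$,

$$p^{-1}\sum_j\exp(\mathrm isT_j)\to\varphi(s;c,\varepsilon)L(s),\qquad p^{-1}\sum_j\exp(-s^2\hat y_j/2)\to L(s)$$

in probability. By bounded convergence, criterion (2.3) tends to zero at $(c,\varepsilon)$, and hence also at $(\hat c,\hat\varepsilon)$. Therefore

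$$\int|\varphi(s;\hat c,\hat\varepsilon)-\varphi(s;c,\varepsilon)|^2L(s)^2\exp(-s^2)\,ds\to0$$

in probability. Along subsequences, almost surely, the characteristic functions converge almost everywhere, so the two-point laws converge weakly. Thus $(\hat c,\hat\varepsilon)\to(c,\varepsilon)$ and $\hat\kappa-\kappa\to0$ in probability. Step 4 is unchanged, and (d) follows. ∎

### 4.3. Upper bounds in Theorem 1

Let $f(u)$ denote $h(tu)$ or $g(tu)$. We first show that (3.1) implies

$$\frac1n\sum_jf(n\lambda_j/p)\le\int_0^\infty f\{\ell(x)\}\,dx+f'(0)\,\sigma^2+\frac1n. \tag{4.13}$$

For $s>0$, let $x_s$ be the length of the set $\{\ell>s\}$, and put $k=\lfloor nx_s\rfloor+1$. Then

$$\frac1n\sum_j\min(n\lambda_j/p,\,s)\le\frac{sk}n+\rho(k/n)\le\frac sn+\int_0^\infty\min\{\ell(x),s\}\,dx+\sigma^2 .$$

Integrate this against the positive measure $-f''(s)\,ds$. That measure has mass $f'(0)$ and first moment 1, and it integrates $\min(u,s)$ to $f(u)$. This gives (4.13).

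Let $Z$ be the uncentred noise matrix, and put $b_0=n^{-1}\operatorname{tr}(p^{-1}ZZ^T+\delta)^{-1}$. Centring does not increase singular values, so $b\ge b_0$. Apply (3.4) to $p^{-1/2}Z$, with $nt$ in place of $t$. By (4.13) and $h'(0)=1/4$, for every $P\in\mathcal P_n(\rho)$,

$$Eb_0\ge t\Big[1-\frac2n-\int h\{t\ell(x)\}\,dx-\frac{t\sigma^2}4\Big]-\frac{\delta t^2}4 .$$

Hence $\liminf\inf_PEb_0\ge e_*$.

For $P\in\mathcal G_n(\rho)$, (3.5) and (4.13) show that $t=Eb_0+(n\delta)^{-1}$ satisfies

$$1\le\delta t+\int g\{t\ell(x)\}\,dx+t\sigma^2+\frac1n .$$

Hence $\liminf\inf_PEb_0\ge e_G$ over that class.

Replacing one row of $Z$ changes $b_0$ by at most $1/(n\delta)$. The Efron–Stein inequality therefore gives $\operatorname{var}b_0\le1/(n\delta^2)\to0$. So, for any $e<e_*$, the probability that $b<e$ tends to zero uniformly over $\mathcal P_n(\rho)$.

Theorem 2 holds for every sequence of noise matrices, and so it holds uniformly over those with $b\ge e$. Also, $R^*$ does not depend on $\alpha$. Condition on the noise, apply Theorem 2(a), and let $e\uparrow e_*$. The Gaussian case is identical, with $e_G$ in place of $e_*$. ∎

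### 4.4. Lower bounds in Theorem 1

**Step 1: reduction to step functions.** Approximate $\ell$ from below, monotonically, by nonincreasing step functions with finite values and bounded support. The corresponding classes are contained in the original ones, and eventually they satisfy $\rho(1)>0$. Their constants $e_G$ converge to the original value by monotone convergence. So do their constants $e_*$, by Dini's theorem, since the functions maximised in (3.2) are negative outside a fixed bounded interval.

We may therefore assume that $\ell$ takes finitely many positive values $\ell_r$, on consecutive intervals of lengths $d_r$. Put $v_k=\ell(k/n)/n$, and let $D=O(n)$ be the number of $k\ge1$ with $v_k>0$. Call $k$ a factor of *level $r$* if $nv_k=\ell_r$. There are $nd_r+O(1)$ such factors.

**Step 2: a prior on noise laws.** Let $F_i=(F_{i0},\dots,F_{iD})$ be independent and identically distributed, with

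$$EF_{i0}^2=\sigma^2,\qquad EF_{ik}=0,\qquad E(F_{ik}F_{ik'})=v_k1(k=k')\quad(k,k'\ge1).$$

Fix $q\in(0,1]$ and $\eta>0$, and put $p'=\lfloor qp\rfloor$ and $\zeta^{-2}=q(1+\eta)$. Let all $\alpha_j$, $L_{kj}$ and $\epsilon_{ij}$ be independent standard normal variables. Set $Z_{ij}=0$ for $j>p'$, and

$$Z_{ij}=\zeta\Big(F_{i0}\epsilon_{ij}+\sum_{k=1}^DF_{ik}L_{kj}\Big),\qquad j\le p'.$$

Given the loading vectors $L_k=(L_{kj})_{j\le p'}$, the $Z_i$ are independent with a common law. Its covariance on the first $p'$ coordinates is $\zeta^2(\sum_kv_kL_kL_k^T+\sigma^2)$. The sum of the eigenvalues after the $k$th is at most the trace that remains when the first $k$ rank-one terms are deleted. So (3.1) holds if $\max_k\|L_k\|^2\le(1+\eta)qp$.

By Chebyshev's inequality, that event fails with probability $O(n/p)$. The worst-case risk of any ranking is therefore at least its average risk under this prior, minus $o(1)$.

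**Step 3: comparing two features.** Given the $F_i$, the labels and $S$, the data columns are independent and normal. For $j\le p'$, column $j$ has mean $\mu_j(\xi+\pi\mathbf 1)$ and covariance $\Omega=\zeta^2K+\mathbf 1\mathbf 1^T$, where

$$K_{ii'}=\sum_{k=1}^DF_{ik}F_{i'k}+F_{i0}^2\,1(i=i').$$

In both constructions below, $K$ is invertible with probability tending to 1. If it is not, we set $\operatorname{tr}K^{-1}=\infty$.

The risk $E\,\nu(R)$ is the average, over unordered pairs of features, of the probability of misranking the pair given that exactly one of its members is in $S$. Take a pair among the first $p'$ features, and reveal the $F_i$ and the rest of $S$. Ordering the pair is then a test between two equally likely normal laws. Its error probability is at least $\Phi(-d/2)$, where

$$d^2=\frac{2c^2}n(\xi+\pi\mathbf 1)^T\Omega^{-1}(\xi+\pi\mathbf 1)\le\frac{2c^2}n\big(\zeta^{-2}\xi^TK^{-1}\xi+1\big). \tag{4.14}$$

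The inequality follows from $u^T\Omega^{-1}u=\max_w(2w^Tu-w^T\Omega w)$, by maximising the terms involving $\xi$ and $\mathbf 1$ separately.

The function $u\mapsto\Phi(-u^{1/2})$ is convex. Averaging over the labels, we see that the average risk is at least

$$\frac{p'(p'-1)}{p(p-1)}\,E\,\Phi\bigg[-\Big\{\frac{c^2}{2n}\big(\omega\zeta^{-2}\operatorname{tr}K^{-1}+1\big)\Big\}^{1/2}\bigg].$$

If $n^{-1}\operatorname{tr}K^{-1}\to e$ in probability, this converges to $q^2\,\Phi[-\{q(1+\eta)\}^{1/2}\tau(e)]$. Let $\eta\to0$ and maximise over $q$. By (4.12), the resulting lower bound is $\Psi\{\tau(e)\}$. It remains to choose the law of $F_i$.

**Step 4: Gaussian noise.** Take $F_{i0}=\sigma$, and let the $F_{ik}$ be independent $N(0,v_k)$. Given the loadings, the noise is Gaussian.

We use two classical results. First, by the Marchenko–Pastur theorem in the form given in [17], for each $s>0$ the quantity $n^{-1}\operatorname{tr}(K-\sigma^2+s)^{-1}$ converges in probability to the positive root $t$ of

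$$\sum_rd_r\,g(t\ell_r)+ts=1.$$

Secondly, if $G$ is an $N\times N'$ standard normal matrix and $N'/N\to\beta>1$, then the least eigenvalue of $GG^T/N$ converges to $(\beta^{1/2}-1)^2>0$; see [3].

If $\sigma>0$, the first result with $s=\sigma^2$ gives $n^{-1}\operatorname{tr}K^{-1}\to e_G$. If $\sigma=0$, then $\sum_rd_r>1$. The second result then bounds the spectrum of $K$ away from zero, and we reach the same conclusion by letting $s\to0$. This proves the Gaussian lower bound. The same argument shows that

$$\operatorname{tr}(GG^T)^{-1}\to(\beta-1)^{-1}\quad\text{in probability}. \tag{4.15}$$

**Step 5: the least favourable noise.** Put $u_r=1-(1+t\ell_r)^{-1/2}$, and choose $t>0$ so that

$$\sum_rd_ru_r+t\sigma^2/2=1 .$$

This is possible because $\sigma>0$ or $\sum_rd_r>1$. Assign observations independently to groups, using probability $q_r=d_ru_r$ for group $r$ and $q_0=t\sigma^2/2$ for group 0.

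In group $r\ge1$, let the scores $F_{ik}$ of level $r$ be independent $N\{0,\ell_r/(nq_r)\}$, and let all other coordinates of $F_i$ vanish. In group 0, let $F_{i0}=\sigma q_0^{-1/2}$, and let all other coordinates vanish. Group 0 is absent if $\sigma=0$. The moment conditions of Step 2 hold.

The matrix $K$ is now block diagonal. Block $r\ge1$ equals $\ell_r(nq_r)^{-1}GG^T$, with $\beta=d_r/q_r=1/u_r$. Block 0 equals $\sigma^2/q_0$ times the identity. By (4.15),

$$\frac1n\operatorname{tr}K^{-1}\to\sum_r\frac{d_ru_r^2}{\ell_r(1-u_r)}+\frac{t^2\sigma^2}4$$

in probability. Since $u_r^2/\{\ell_r(1-u_r)\}=tu_r-t\,h(t\ell_r)$, this limit equals

$$t\Big\{1-\sum_rd_r\,h(t\ell_r)-\frac{t\sigma^2}4\Big\}\le e_* .$$

As $\Psi$ is decreasing, Step 3 gives the lower bound $\Psi\{\tau(e_*)\}$. This completes the proof of Theorem 1. ∎

### 4.5. Proof of Theorem 4

Use the Gaussian prior of Section 4.4, but reveal the loadings instead of the $F_i$. A marginal ranking orders a pair of features using only their two data columns. For a pair among the first $p'$ features, the rows of the noise are independent bivariate normal with covariance $\zeta^2\Sigma_2$. By the law of large numbers, $\Sigma_2\to\rho(0)\,\mathrm{Id}$ in probability, where $\rho$ is the step-function profile.

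The argument for (4.14) now gives, with $u=(1,-1)^T$,

$$d^2\le\frac{c^2}n\big(\zeta^{-2}\|\xi\|^2\,u^T\Sigma_2^{-1}u+2\big)\to\frac{2c^2\omega\zeta^{-2}}{\rho(0)}.$$

So Step 3 applies with $e=1/\rho(0)$. This value tends to 1 as the step functions increase to $\ell$, which proves the first assertion.

For the second, note that $h(u)<u/4$ for $u>0$. Taking $t=2$ in (3.2) gives $e_*\ge2-\rho(0)=1$, with strict inequality unless $\ell\equiv0$. ∎
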